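\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{conj}[thm]{Conjecture}

\newcommand{\HH}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Fractional Entropy Inequalities for Unions of Independent Random Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U_k$ be the union of $k$ independent copies of an arbitrary random subset of a finite set. Gilmer's approach to the union-closed sets conjecture shows that $U_2$ has more entropy than $U_1$ when no element is too frequent. We compare $U_k$ with $U_r$ for all $k>r$. If each element lies in $U_k$ with probability at most $1/2$, we show that the ratio of their entropies is at least $0.98$ times its value for a set with independent elements and the same largest frequency. This extends Wakhare's binary entropy inequality with exponent $k/r$ to random sets in that range, up to a loss of two percent. We also prove an analogue of the Artstein--Ball--Barthe--Naor theorem: the entropy of $U_k$ is nondecreasing in $k$ as long as each element is covered with probability at most $1-e^{-2/3}\approx0.4866$. No constant above $1/2$ works for all $k$. For sets with different distributions, whose union covers each element with probability at most $1/2$, we obtain an inequality of Madiman--Barron type. The proofs write a conditional entropy as an integral of quadratic minimization problems.
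\end{abstract}
\maketitle

\section{Introduction}

Frankl's union-closed sets conjecture asserts that if a family $\mathcal F\subseteq2^{[n]}$ is closed under unions and has a nonempty member, then some element belongs to at least half of its members. Gilmer \cite{Gilmer} obtained the first constant lower bound by showing that taking a union increases entropy.

Let $A_1,A_2,\ldots$ be independent copies of a random subset of $[n]$, and put $U_k:=A_1\cup\cdots\cup A_k$. The \emph{frequencies} of a random set $A$ are the numbers $\Pr[i\in A]$. We write $\HH$ for Shannon entropy and $H(x):=-x\log x-(1-x)\log(1-x)$ for binary entropy, using natural logarithms. The sharp form of Gilmer's theorem \cite{AHS,CL,Pebody,Sawin} says that $\HH(U_2)\ge\HH(U_1)$ if all frequencies of $U_1$ are at most $\frac{3-\sqrt5}{2}\approx0.382$. Subsequent improvements to the union-closed constant use dependent samples as well; see \cite{Sawin,Liu,Jiang,CS}.

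Behind this theorem is a one-variable inequality of Boppana \cite{Boppana}. Yuster \cite{Yuster} conjectured its extension to integer exponents, Wakhare \cite{Wakhare} proposed and studied the extension to fractional and real exponents, and Ho \cite{Ho} proved it. For integers $k>r\ge1$ it reads
\begin{equation}\label{scalar}
\alpha_{k/r}H(x^k)\ge x^{k-r}H(x^r),\qquad 0\le x\le1,
\end{equation}
where $\alpha_K\in(0,1)$ solves $\alpha(1+\alpha)^{K-1}=1$. Equality holds when $x^r+x^k=1$. If $A_1$ omits each element independently with probability $x$, then $\HH(U_k)=nH(x^k)$, so \eqref{scalar} compares $\HH(U_k)$ with $\HH(U_r)$ for product measures.

When $r=1$, Gilmer's chain rule argument carries \eqref{scalar} over to arbitrary random sets \cite{Yuster,Ho}. Grouping the sets into blocks then covers the case where $r$ divides $k$. The fractional exponents have had no such counterpart. For $r<k<2r$, the only general comparison we know of is $\HH(U_k)\ge x^{k-r}\HH(U_r)$, where $1-x$ is the largest frequency of $A_1$. This follows from Shearer's inequality after conditioning on $A_{r+1},\ldots,A_k$, and it never shows that entropy grows.

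The central limit theorem posed a similar problem. The Shannon--Stam inequality shows that the entropy of a normalized sum increases when the number of summands is doubled. Monotonicity at every step was proved decades later by Artstein, Ball, Barthe and Naor \cite{ABBN}, and was extended to general collections of subset sums by Madiman and Barron \cite{MB}. For unions, inequality \eqref{scalar} suggests that product measures have the slowest growth at every step.

\begin{conj}\label{conj}
Let $0<x<1$, and suppose that $\Pr[i\notin A_1]\ge x$ for all $i$. If $k>r\ge1$ and $x^r+x^k\ge1$, then
\[
\frac{\HH(U_k)}{H(x^k)}\ge\frac{\HH(U_r)}{H(x^r)}.
\]
\end{conj}

The case $(k,r)=(2,1)$ is part of \cite[Theorem 2]{Sawin}. We do not prove the conjecture exactly. Our main result establishes it up to a small explicit factor whenever $x^k\ge1/2$, with no assumption on how the elements depend on each other.

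\begin{thm}\label{main}
Let $A_1,A_2,\ldots$ be independent and identically distributed random subsets of $[n]$ with $\Pr[i\notin A_1]\ge x$ for all $i$, where $0<x<1$. Let $k>r\ge1$ be integers with $x^k\ge1/2$. Then
\begin{equation}\label{main1}
\frac{\HH(U_k)}{H(x^k)}\ge\exp\left(-\frac{(k^2-r^2)\log^2x}{24}\right)\frac{\HH(U_r)}{H(x^r)}
\end{equation}
and
\begin{equation}\label{main2}
\HH(U_k)\ge\left(\frac kr\right)^{2/3}x^{k-r}\,\HH(U_r).
\end{equation}
\end{thm}

The exponential factor in \eqref{main1} is always larger than $0.98$ and tends to $1$ as $x^k\to1$. Product measures show that it cannot be replaced by anything larger than $1$. Taking $x^k=1/2$ and $r=k-1\to\infty$, they also show that the exponent $2/3$ in \eqref{main2} cannot be raised beyond $\log2\approx0.693$. For example, if the frequencies of $U_3$ are at most $1/2$, we obtain $\HH(U_3)\ge1.04\,\HH(U_2)$, while a product measure gives a ratio of about $1.052$.

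\begin{cor}\label{mono}
Let $A_1,A_2,\ldots$ be independent and identically distributed random subsets of $[n]$, and let $k>r\ge1$. Then $\HH(U_k)\ge\HH(U_r)$, with strict inequality if $\HH(U_r)>0$, in each of the following cases:
\begin{enumerate}
\item[(a)] all frequencies of $U_k$ are at most $1-e^{-2/3}\approx0.4866$;
\item[(b)] all frequencies of $U_k$ are at most $1/2$, and $r\le12k/13$;
\item[(c)] all frequencies of $U_r$ are at most $2/5$, and $k=r+1\ge3$.
\end{enumerate}
\end{cor}

In case (a) we have $\HH(U_1)\le\HH(U_2)\le\cdots\le\HH(U_k)$. With any constant above $1/2$, this fails for a product measure once $k$ is large. Case (c), together with the known result for $r=1$, determines a sharp constant: $\frac{3-\sqrt5}{2}$ is the largest bound on the frequencies of $U_r$ which guarantees $\HH(U_{r+1})\ge\HH(U_r)$ for every $r\ge1$. Only the first step attains it. This gives a better frequency bound for a restricted class of union-closed families.

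\begin{cor}\label{frankl}
Let $\mathcal F$ be a union-closed family with a nonempty member. Suppose that the uniform distribution on $\mathcal F$ is the law of a union of $r\ge2$ independent and identically distributed members of $\mathcal F$. Then some element lies in more than a $\max\{2/5,\,1-e^{-2r/(3r+3)}\}$ fraction of the members of $\mathcal F$.
\end{cor}

We can also treat sets with different distributions. A \emph{fractional packing} of $[k]$ assigns weights $\lambda_S\ge0$ to the nonempty sets $S\subseteq[k]$ so that $\sum_{S\ni j}\lambda_S\le1$ for every $j$. Write $U_S:=\bigcup_{j\in S}A_j$.

\begin{thm}\label{packing}
Let $A_1,\ldots,A_k$ be independent random subsets of $[n]$ with $\Pr[i\notin A_j]\ge x_j\ge0$ for all $i,j$. Suppose that all frequencies of $U_{[k]}$ are at most $1/2$. Then every fractional packing satisfies
\[
\HH(U_{[k]})^2\ge\sum_S\lambda_S\Big(\prod_{j\notin S}x_j\Big)^2\HH(U_S)^2 .
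\]
\end{thm}

For instance, let $k\ge2$ and $x_j=e^{-1/(2k)}$, and put weight $1/(k-1)$ on each set of size $k-1$. Then $\HH(U_{[k]})$ is at least the quadratic mean of the entropies of the $k$ unions which leave out one set.

Gilmer's argument reveals the elements one at a time, and bounds the entropy of the union from below by conditioning on the separate histories of $A_1,\ldots,A_k$. For $r\ge2$ this gives away too much, since the history of $U_r$ can hide most of that information. We keep the history of the union on both sides. The only property of histories that we use is that they are combined by a commutative and associative operation.

Let $(\Gamma,+)$ be a finite commutative monoid. Let $(W_j,Z_j)\in\Gamma\times\{0,1\}$, for $1\le j\le k$, be independent random pairs with $z_j:=\Pr[Z_j=1]>0$. For nonempty $S\subseteq[k]$ set
\begin{equation}\label{GS}
W_S:=\sum_{j\in S}W_j,\qquad Z_S:=\prod_{j\in S}Z_j,\qquad z_S:=\prod_{j\in S}z_j,\qquad G_S:=\frac{\HH(Z_S\mid W_S)}{z_S}.
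\end{equation}
Using the substitution $x=\frac1{1+y}$ from \cite{Wakhare}, define for $y>0$
\begin{align}
g(y)&:=(1+y)H\left(\frac1{1+y}\right)=\log(1+y)+y\log\left(1+\frac1y\right),\label{gdef}\\
\Theta(y)&:=\frac{2}{2+y}\min\left\{1,\frac{y(1+y)g'(y)}{g(y)}\right\}.\label{thetadef}
\end{align}
We have $g'(y)=\log(1+1/y)$, and with $g(0):=0$ the function $g$ is an increasing bijection of $[0,\infty)$. Our main tool is the following inequality for the AND of bits observed through a sum.

\begin{thm}\label{single}
In the setting of \eqref{GS}, every fractional packing satisfies
\begin{equation}\label{single1}
g^{-1}(G_{[k]})\ge\sum_S\lambda_S\,g^{-1}(G_S).
\end{equation}
If in addition the pairs are identically distributed and $z_1\ge x$, where $0<x<1$, then for $1\le r<k$
\begin{equation}\label{single2}
G_{[k]}\ge G_{[r]}\exp\left(\int_r^k\Theta(x^{-\rho}-1)\,\frac{d\rho}{\rho}\right).
\end{equation}
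\end{thm}

Section \ref{sec:def} expresses $G_S$ through a family of quadratic minimization problems, whose values form a function that we call a profile. Profiles play the part that inverse Fisher information plays in \cite{ABBN,MB}. Section \ref{sec:var} compares the profiles of different sums. It uses the variance drop lemma from those papers, together with a second choice of test function which accounts for the event that several $Z_j$ vanish. Section \ref{sec:prof} shows that constant profiles are extremal for the integrals which arise. We prove Theorem \ref{single} in Section \ref{sec:single} and deduce the results on random sets in Section \ref{sec:chain}. Section \ref{sec:parity} shows that some loss relative to product measures is unavoidable in \eqref{single2}.

\section{Definitions}\label{sec:def}

\begin{defn}
A \textbf{profile} is a bounded nondecreasing function $p:(0,\infty)\to[0,\infty)$ such that $p(t)/t$ is nonincreasing. Its \textbf{entropy} is
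\[
\GG[p]:=\int_0^\infty u(t)\,\omega(t)\,dt,\qquad\text{where}\quad u(t):=\frac{p(t)}{t+p(t)},\quad\omega(t):=\min\left\{1,\frac1t\right\}.
\]
\end{defn}

A profile is continuous, since $p(t)\le p(t')\le\frac{t'}{t}p(t)$ for $t\le t'$. The associated function $u$ is nonincreasing, and the functional $\GG$ is monotone and concave. For a constant profile $v\ge0$ we write $u_v(t):=v/(t+v)$. Direct integration gives, for $b,v>0$,
\begin{equation}\label{ints}
\int_0^1u_v\,dt=vg'(v),\qquad\int_b^\infty u_v\,\frac{dt}t=\log\left(1+\frac vb\right),\qquad\int_b^\infty u_v(1-u_v)\,\frac{dt}t=u_v(b).
\end{equation}
The first two formulas, and then differentiation in $v$, show that
\begin{equation}\label{constant}
\GG[v]=g(v),\qquad\int_0^\infty u_v(1-u_v)\,\omega\,dt=vg'(v).
\end{equation}

For a measure $\mu$ and a real function $f$ on $\Gamma$, write $\mu(f):=\sum_w\mu(w)f(w)$. Convolution of measures on $\Gamma$ is denoted by $*$, and an empty convolution is the point mass at the identity. Define
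\[
\nu_S(w):=\frac{\Pr[W_S=w,\ Z_S=1]}{z_S},\qquad\beta_S(w):=\frac{\Pr[W_S=w,\ Z_S=0]}{z_S},
\]
and abbreviate $\nu_j:=\nu_{\{j\}}$ and $\beta_j:=\beta_{\{j\}}$. Then $\nu_S$ is a probability measure and $\beta_S$ has mass $1/z_S-1$. Splitting according to the set $T$ of indices with $Z_j=0$, independence gives
\begin{equation}\label{expand}
\nu_S=\mathop{*}_{j\in S}\nu_j,\qquad\beta_S=\sum_{\emptyset\ne T\subseteq S}\Big(\mathop{*}_{j\in T}\beta_j\Big)*\nu_{S\setminus T}.
\end{equation}
For $t>0$ let
\begin{equation}\label{pdef}
p_S(t):=\min\left\{t\Var_{\nu_S}(f)+\beta_S(f^2)\ :\ f:\Gamma\to\mathbb R,\ \nu_S(f)=1\right\}.
\end{equation}
By homogeneity, every $f:\Gamma\to\mathbb R$ satisfies
\begin{equation}\label{test}
p_S(t)\,\nu_S(f)^2\le t\Var_{\nu_S}(f)+\beta_S(f^2).
\end{equation}

\begin{lem}\label{lem:profile}
The minimum in \eqref{pdef} is attained. The function $p_S$ is a profile with $p_S\le1/z_S-1$ and $\GG[p_S]=G_S$.
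\end{lem}

\begin{proof}
We omit the subscript $S$. Let $Y:=\beta(w)/\nu(w)$, where $w$ has law $\nu$. When $\nu(f)=1$, the quantity being minimized equals $(t\nu+\beta)(f^2)-t$. By the Cauchy--Schwarz inequality,
\[
1=\nu(f)^2\le(t\nu+\beta)(f^2)\cdot\E\frac1{t+Y},
\]
with equality if $f$ is proportional to $\nu/(t\nu+\beta)$ on the support of $\nu$ and vanishes elsewhere. Therefore
\begin{equation}\label{harmonic}
\frac1{t+p(t)}=\E\frac1{t+Y},\qquad\text{or equivalently}\qquad u(t)=\E\frac Y{t+Y}.
\end{equation}
Definition \eqref{pdef} shows that $p$ is nonnegative and nondecreasing. By \eqref{harmonic}, $u$ is nonincreasing, and hence so is $p(t)/t$. Jensen's inequality gives $p\le\E Y\le1/z-1$. Finally, by \eqref{constant} and \eqref{harmonic},
\[
\GG[p]=\E\,g(Y)=\sum_{w:\,\nu(w)>0}\big(\nu(w)+\beta(w)\big)H\left(\frac{\nu(w)}{\nu(w)+\beta(w)}\right)=\frac{\HH(Z\mid W)}{z}.\qedhere
\]
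\end{proof}

We also record the properties of $\Theta$ that we need. The integral formula in the proof is taken from Ho \cite[Lemma 4]{Ho}.

\begin{lem}\label{lem:theta}
The function $\Theta$ is nonincreasing, and $\Theta(y)=2/(2+y)$ for $y\ge1$. For $0<L\le\log2$ we have
\begin{equation}\label{thetalower}
\Theta(e^L-1)\ge L\,\frac{d}{dL}\log g(e^L-1)-\frac{L^2}{12}.
\end{equation}
\end{lem}

\begin{proof}
The inequality $y(1+y)g'(y)\le g(y)$ is equivalent to $y\log(1+1/y)\le\frac1y\log(1+y)$. Since $\log(1+z)/z$ is strictly decreasing, it holds exactly when $y\le1$, with equality at $y=1$. Thus $\Theta(y)=2/(2+y)$ for $y\ge1$.

Now let $y=e^L-1\le1$ and $x=e^{-L}\ge1/2$. Since $\tanh(L/2)=y/(2+y)$, we have
\[
\Theta(y)=\frac{\tanh(L/2)}{L/2}\,Q,\qquad\text{where}\quad Q:=L\,\frac d{dL}\log g(e^L-1)=\frac{\log x\,\log(1-x)}{H(x)}.
\]
The first factor decreases in $L$ and is at least $1-L^2/12$. For the second,
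\[
\frac1Q=\int_0^1\big(x^z+(1-x)^z\big)\,dz.
\]
This is at least $1$, concave in $x$, and symmetric about $1/2$. So $Q\le1$, and $Q$ is nonincreasing in $L$ on $(0,\log2]$. Both remaining claims follow.
\end{proof}

\section{Variance drop}\label{sec:var}

The next lemma is standard. It goes back to Hoeffding \cite{Hoeffding}, and versions of it are used in \cite{DKS,ABBN,MB}.

\begin{lem}\label{lem:drop}
Let $\xi_1,\ldots,\xi_k$ be independent random variables with finitely many values, and let $F$ be a real function of them. Every fractional packing satisfies
\[
\sum_S\lambda_S\Var\big(\E[F\mid\xi_j,\ j\in S]\big)\le\Var(F).
\]
\end{lem}

\begin{proof}
Let $\E_j$ denote averaging over $\xi_j$, and put $F_T:=\prod_{j\in T}(1-\E_j)\prod_{j\notin T}\E_j\,F$. These functions are orthogonal, and the conditional expectation in the statement is $\sum_{T\subseteq S}F_T$. So the left side equals $\sum_{T\ne\emptyset}\E[F_T^2]\sum_{S\supseteq T}\lambda_S$. Each inner sum is at most $1$.
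\end{proof}

\begin{lem}\label{lem:first}
Every fractional packing satisfies $p_{[k]}(t)\ge\sum_S\lambda_Sp_S(t)$ for all $t>0$.
\end{lem}

\begin{proof}
Let $f$ attain the minimum defining $p_{[k]}(t)$, and set
\[
f_S(w):=\sum_{w'}f(w+w')\,\nu_{[k]\setminus S}(w'),\qquad B_T:=\Big(\Big(\mathop{*}_{j\in T}\beta_j\Big)*\nu_{[k]\setminus T}\Big)(f^2).
\]
Then $\nu_S(f_S)=1$. Applying Lemma \ref{lem:drop} to $f(\xi_1+\cdots+\xi_k)$ with $\xi_j\sim\nu_j$ gives
\[
\sum_S\lambda_S\Var_{\nu_S}(f_S)\le\Var_{\nu_{[k]}}(f).
\]
By Jensen's inequality and \eqref{expand},
\[
\sum_S\lambda_S\,\beta_S(f_S^2)\le\sum_S\lambda_S\sum_{\emptyset\ne T\subseteq S}B_T\le\sum_{T\ne\emptyset}B_T=\beta_{[k]}(f^2).
\]
Now use $f_S$ as the test function in \eqref{test} and sum over $S$.
\end{proof}

For identically distributed pairs, Lemma \ref{lem:first} gives $p_{[r+1]}\ge\frac{r+1}rp_{[r]}$. This wastes part of every term $B_T$ with $|T|\ge2$. The next lemma shows that either these terms are substantial or the variance drops further.

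\begin{lem}\label{lem:second}
Suppose that the pairs $(W_j,Z_j)$ are identically distributed. Let $r\ge1$ and
\[
s:=p_{[r]}(2),\qquad a:=\frac s{2+s},\qquad\theta:=\frac r{r-a}.
\]
Then for all $t>0$,
\[
p_{[r+1]}(\theta t)\ge\frac{r+1}r\,\theta\,p_{[r]}(t).
\]
\end{lem}

\begin{proof}
Put $k=r+1$, $\nu=\nu_1$ and $\beta=\beta_1$. Let $f$ attain the minimum defining $p_{[k]}(\theta t)$, and write $f_w:=f(w+\cdot)$. Define
\[
V_0:=\Var_{\nu^{*k}}(f),\qquad V_1:=k\sum_w\beta(w)\Var_{\nu^{*r}}(f_w),\qquad B_m:=\binom km\big(\beta^{*m}*\nu^{*(k-m)}\big)(f^2).
\]
With $B:=\sum_{m=1}^kB_m$, Equation \eqref{expand} gives $p_{[k]}(\theta t)=\theta tV_0+B$.

Our first test function is the average $\tilde f(w):=\nu(f_w)$, which satisfies $\nu^{*r}(\tilde f)=1$. Lemma \ref{lem:drop}, with equal weights on the sets which omit one index, gives
\[
\Var_{\nu^{*r}}(\tilde f)\le\frac rkV_0,\qquad\Var_{\nu^{*(r-1)}}\big(\tilde f(w+\cdot)\big)\le\frac{r-1}r\Var_{\nu^{*r}}(f_w).
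\]
The second inequality is trivial if $r=1$. The two functions in it have the same mean, so
\[
\nu^{*(r-1)}\big(\tilde f(w+\cdot)^2\big)\le\nu^{*r}(f_w^2)-\frac1r\Var_{\nu^{*r}}(f_w).
\]
Multiplying by $r\beta(w)$ and summing over $w$, we get
\[
r\big(\beta*\nu^{*(r-1)}\big)(\tilde f^2)\le\frac{(k-1)B_1-V_1}k.
\]
For $2\le m\le r$, Jensen's inequality and $\binom rm=\frac{k-m}k\binom km$ give
\[
\binom rm\big(\beta^{*m}*\nu^{*(r-m)}\big)(\tilde f^2)\le\frac{k-m}kB_m.
\]
Inserting these bounds into \eqref{test} yields
\begin{equation}\label{test1}
k\,p_{[r]}(t)\le rtV_0+kB-\Big(V_1+\sum_{m=1}^kmB_m\Big).
\end{equation}

Our second test function is the translate $f_w$, used in \eqref{test} with $S=[r]$ and parameter $2$:
\[
s\Big(\nu^{*r}(f_w^2)-\Var_{\nu^{*r}}(f_w)\Big)\le2\Var_{\nu^{*r}}(f_w)+\beta_{[r]}(f_w^2).
\]
Multiply by $k\beta(w)$ and sum over $w$. Since $k\binom r{m-1}=m\binom km$, the result is
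\[
sB_1\le(2+s)V_1+\sum_{m=2}^kmB_m.
\]
As $1/(2+s)=(1-a)/2$, it follows that
\[
V_1+\sum_{m=1}^kmB_m\ge(1+a)B_1+\frac{1+a}2\sum_{m=2}^kmB_m\ge(1+a)B.
\]
Substituting this into \eqref{test1} gives
\[
k\,p_{[r]}(t)\le rtV_0+(r-a)B=\frac r\theta\,(\theta tV_0+B)=\frac r\theta\,p_{[k]}(\theta t).\qedhere
\]
\end{proof}

\section{Profile inequalities}\label{sec:prof}

We now turn bounds on profiles into bounds on entropy. The common idea is that if $v=p(t_0)$, then $u(t)$ lies between $u(t_0)$ and $u_v(t)$ for every $t$.

\begin{lem}\label{lem:dilate}
Let $p$ be a profile with $\GG[p]=g(s)$, and let $K\ge1$. Then $\GG[Kp]\ge g(Ks)$.
\end{lem}

\begin{proof}
Since $p$ is continuous and $\GG[p]=\GG[s]$, there is a $t_0$ with $p(t_0)=s$. Let $\phi(z):=Kz/(1+(K-1)z)$, so that $\GG[Kp]=\int\phi(u)\,\omega\,dt$ and $g(Ks)=\int\phi(u_s)\,\omega\,dt$. Put $d:=\phi'(u(t_0))$. The function $\phi(z)-dz$ is concave on $[0,1]$ with its maximum at $u(t_0)$. Since $u(t)$ lies between $u(t_0)$ and $u_s(t)$, we have $\phi(u)-du\ge\phi(u_s)-du_s$ everywhere. Integrate against $\omega$, and note that the linear terms cancel.
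\end{proof}

\begin{lem}\label{lem:flat}
Let $p$ be a profile, $I\subseteq(0,\infty)$ an open interval, and $\gamma$ a real number. There is a $v\in[\inf_Ip,\ \sup_Ip]$ such that $u(\gamma-u)\ge u_v(\gamma-u_v)$ on $I$.
\end{lem}

\begin{proof}
Choose $t_0$, either in $I$ or at an endpoint, so that on $I$ we have $u\ge\gamma/2$ to the left of $t_0$ and $u\le\gamma/2$ to the right. Let $v:=p(t_0)$, understood as a limit at an endpoint. Then $\gamma/2\le u\le u_v$ to the left of $t_0$, and $u_v\le u\le\gamma/2$ to the right. In both cases $u$ is at least as close to $\gamma/2$ as $u_v$ is.
\end{proof}

The left side of the next inequality measures the rate at which entropy grows under the rescaling in Lemma \ref{lem:second}.

\begin{lem}\label{lem:key}
Let $y>0$, and let $p$ be a profile with $p\le y$. Then
\[
\int_0^\infty u(1-u)\,\omega\,dt+u(2)\int_0^1u\,dt\ge\Theta(y)\,\GG[p].
\]
\end{lem}

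\begin{proof}
Write $c:=1-\Theta(y)$, $s:=p(2)$ and $a_v:=u_v(2)=v/(2+v)$. We have to show that
\[
F[p]:=\int_0^1u(c+a_s-u)\,dt+\int_1^\infty u(c-u)\,\frac{dt}t\ge0.
\]
Since $\Theta(y)\le2/(2+y)$, we have
\begin{equation}\label{ac}
a_v\le c\qquad\text{for }0\le v\le y.
\end{equation}
Clearly $F[0]=0$. For a constant profile $0<v\le y$, Equations \eqref{ints}, \eqref{constant} and \eqref{thetadef} and Lemma \ref{lem:theta} give
\[
F[v]=(1+a_v)\,vg'(v)-\Theta(y)g(v)\ge\big(\Theta(v)-\Theta(y)\big)g(v)\ge0.
\]
It therefore suffices to find a constant $v\in[0,y]$ with $F[p]\ge F[v]$.

For $b>0$, Equation \eqref{ints} shows that the tail integral
\[
R_b(v):=\int_b^\infty u_v(c-u_v)\,\frac{dt}t=\frac v{b+v}-(1-c)\log\left(1+\frac vb\right)
\]
has derivative
\begin{equation}\label{tail}
R_b'(v)=\frac{c-u_v(b)}{b+v}.
\end{equation}
By \eqref{ac}, $R_2$ is nondecreasing on $[0,y]$. Lemma \ref{lem:flat} on $(2,\infty)$ gives a $v\in[s,y]$ with
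\[
\int_2^\infty u(c-u)\,\frac{dt}t\ge R_2(v)\ge R_2(s).
\]
So replacing $p$ by the profile $\min\{p,s\}$ does not increase $F$, and we may assume that $p=s$ on $[2,\infty)$.

\emph{Case 1: $u(1)\ge c$.} Lemma \ref{lem:flat} gives a $v\in[p(1),s]$ with $u(c-u)\ge u_v(c-u_v)$ on $(1,\infty)$. On $(0,1)$ we have $u_v\ge u\ge c\ge(c+a_s)/2$, and hence
\[
u(c+a_s-u)\ge u_v(c+a_s-u_v)\ge u_v(c+a_v-u_v).
\]
Thus $F[p]\ge F[v]$.

\emph{Case 2: $u(1)<c$.} Let $\sigma:=p(1)\le s$. On $[1,2]$ we have $u_\sigma\le u\le u_s$ and $u+u_\sigma-c\le2u(1)-c\le u(1)$. Moreover
\[
t\big(u_s(t)-u_\sigma(t)\big)=\frac{(s-\sigma)\,t^2}{(t+s)(t+\sigma)}
\]
is nondecreasing in $t$, so it is at most $2(a_s-a_\sigma)$ on this interval. Therefore, for $1\le t\le2$,
\[
u_\sigma(c-u_\sigma)-u(c-u)=(u-u_\sigma)(u+u_\sigma-c)\le\frac2t\,(a_s-a_\sigma)\,u(1).
\]
Since $\int_1^22t^{-2}dt=1$ and $R_2(s)\ge R_2(\sigma)$, we obtain
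\[
\int_1^\infty u(c-u)\,\frac{dt}t\ge R_1(\sigma)-(a_s-a_\sigma)\,u(1).
\]
As $u(1)\le\int_0^1u\,dt$, this implies
\[
F[p]\ge\int_0^1u(c+a_\sigma-u)\,dt+R_1(\sigma).
\]
Lemma \ref{lem:flat} on $(0,1)$ gives a $v\in[0,\sigma]$ for which the last integrand is at least $u_v(c+a_\sigma-u_v)$, and hence at least $u_v(c+a_v-u_v)$. Finally $u_\sigma(1)=u(1)<c$, so \eqref{tail} shows that $R_1(\sigma)\ge R_1(v)$. Again $F[p]\ge F[v]$.
\end{proof}

\section{Single coordinate bounds}\label{sec:single}

This section proves the two parts of Theorem \ref{single}.

\begin{proof}[Proof of \eqref{single1}]
Put $s_S:=g^{-1}(G_S)$ and $s:=\sum_S\lambda_Ss_S$. Lemma \ref{lem:first}, applied to a packing consisting of one set, gives $p_S\le p_{[k]}$. Hence
\begin{equation}\label{smono}
s_S\le s_{[k]}\qquad\text{for all }S.
\end{equation}
If some $s_S\ge s$ we are done. Otherwise $s>0$, and Lemma \ref{lem:first} gives
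\[
p_{[k]}\ge\sum_{S:\,s_S>0}\frac{\lambda_Ss_S}s\cdot\frac s{s_S}\,p_S .
\]
The right side is a convex combination of the profiles $(s/s_S)p_S$, each of which has entropy at least $g(s)$ by Lemma \ref{lem:dilate}. Since $\GG$ is monotone and concave, $G_{[k]}\ge g(s)$.
\end{proof}

\begin{proof}[Proof of \eqref{single2}]
The bound is multiplicative over consecutive steps, so we may assume $k=r+1$. Let $p:=p_{[r]}$ and $y:=x^{-r}-1$, so that $p\le y$ by Lemma \ref{lem:profile}. Let $s=p(2)$ and $a=s/(2+s)$. For $1\le\kappa\le k/r$, define
\[
\theta_\kappa:=\frac1{1-a(\kappa-1)},\qquad p^{(\kappa)}(t):=\kappa\,\theta_\kappa\,p(t/\theta_\kappa).
\]
Since $a<1$ and $k/r\le2$, we have $1\le\theta_\kappa<\infty$, and each $p^{(\kappa)}$ is a profile. We have $p^{(1)}=p$, and Lemma \ref{lem:second} says that $p^{(k/r)}\le p_{[k]}$.

We first bound these profiles from above. The function $z/(e^z-1)$ is convex, and therefore so is $\kappa\mapsto\kappa y/((1+y)^\kappa-1)$. The latter takes the values $1$ and $1-\frac y{2+y}$ at $\kappa=1$ and $\kappa=2$. Hence
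\[
\frac{\kappa y}{(1+y)^\kappa-1}\le1-\frac y{2+y}(\kappa-1)\le\frac1{\theta_\kappa},
\]
which gives
\begin{equation}\label{cap}
p^{(\kappa)}\le\kappa\,\theta_\kappa\,y\le(1+y)^\kappa-1=x^{-r\kappa}-1.
\end{equation}

Rescaling the variable of integration, we have
\[
\Phi(\kappa):=\GG[p^{(\kappa)}]=\int_0^\infty\frac{\kappa p(t)}{t+\kappa p(t)}\min\left\{\theta_\kappa,\frac1t\right\}dt.
\]
The integrand is Lipschitz in $\kappa$ with constant $O(\min\{1,t^{-2}\})$, so we may differentiate under the integral. Let $u$ now denote the function associated with $p^{(\kappa)}$. Using $\frac d{d\kappa}\theta_\kappa=a\theta_\kappa^2$ and undoing the rescaling, we find
\[
\kappa\,\Phi'(\kappa)=\int_0^\infty u(1-u)\,\omega\,dt+\kappa\,\theta_\kappa\,a\int_0^1u\,dt.
\]
Since $p$ is nondecreasing, $p^{(\kappa)}(2)\le\kappa\theta_\kappa s$, and so
\[
u(2)\le\frac{\kappa\theta_\kappa s}{2+\kappa\theta_\kappa s}\le\kappa\,\theta_\kappa\,a.
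\]
Lemma \ref{lem:key} and \eqref{cap} now give
\[
\kappa\,\Phi'(\kappa)\ge\Theta(x^{-r\kappa}-1)\,\Phi(\kappa).
\]
We have $\Phi(1)=G_{[r]}$ and $\Phi(k/r)\le G_{[k]}$. Integrating the differential inequality and substituting $\rho=r\kappa$ completes the proof.
\end{proof}

\section{Chain rule reduction}\label{sec:chain}

Let $A_1,\ldots,A_k$ be independent random subsets of $[n]$, and fix $i\in[n]$. Let $\Gamma$ be the monoid of subsets of $[i-1]$ under union, let $W_j:=A_j\cap[i-1]$, and let $Z_j$ be the indicator of $i\notin A_j$. Then $W_S=U_S\cap[i-1]$, and $Z_S$ is the indicator of $i\notin U_S$. Writing $h_{S,i}:=\HH(Z_S\mid W_S)$, the chain rule gives
\begin{equation}\label{chain}
\HH(U_S)=\sum_{i=1}^nh_{S,i}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
For each $i$ we have $h_{[m],i}=z_1^mG_{[m]}$ with $z_1\ge x$. Applying \eqref{single2} and summing over $i$ gives
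\begin{equation}\label{general}
\HH(U_k)\ge x^{k-r}\exp\left(\int_r^k\Theta(x^{-\rho}-1)\,\frac{d\rho}\rho\right)\HH(U_r).
\end{equation}
This holds without the hypothesis $x^k\ge1/2$.

Under that hypothesis, Lemma \ref{lem:theta} gives $\Theta(x^{-\rho}-1)\ge\Theta(1)=2/3$ throughout the range of integration, which proves \eqref{main2}. Alternatively, inequality \eqref{thetalower} with $L=-\rho\log x$ gives
\[
\int_r^k\Theta(x^{-\rho}-1)\,\frac{d\rho}\rho\ge\log\frac{g(x^{-k}-1)}{g(x^{-r}-1)}-\frac{(k^2-r^2)\log^2x}{24}.
\]
Since $x^mg(x^{-m}-1)=H(x^m)$, this proves \eqref{main1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mono}]
Put $K:=k/r$. In each case we check that the factor multiplying $\HH(U_r)$ in \eqref{main2} or \eqref{general} exceeds $1$.

For (a), take $x=e^{-2/(3k)}$. The logarithm of the factor in \eqref{main2} is $\frac23(\log K-1+1/K)>0$.

For (b), take $x=2^{-1/k}$. The logarithm is now $\frac23\log K-(1-1/K)\log2$. The ratio $\log K/(1-1/K)$ increases with $K$, and at $K=13/12$ it equals $13\log\frac{13}{12}>1.04>\frac32\log2$.

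For (c), take $x=(3/5)^{1/r}$. Since $r\ge2$, we have $x^{-k}\le(5/3)^{3/2}<2.152$. So $\Theta\ge2/3.152>0.634$ throughout the integral in \eqref{general}. Also $r\log(1+1/r)\ge2\log\frac32>0.81$. The logarithm of the factor is therefore at least $\frac1r\left(0.634\cdot0.81-\log\frac53\right)>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{frankl}]
We may assume $|\mathcal F|\ge2$. Let $U_r$ be uniform on $\mathcal F$, with each $A_j$ taking values in $\mathcal F$, and let $q$ be the largest frequency of $U_r$. Since $U_{r+1}$ also takes values in $\mathcal F$, we have $\HH(U_{r+1})\le\log|\mathcal F|=\HH(U_r)$. So neither hypothesis (a) nor hypothesis (c) of Corollary \ref{mono} can hold with $k=r+1$. This means that $(1-q)^{(r+1)/r}<e^{-2/3}$ and $q>2/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{packing}]
The function
\[
2yg'(y)-g(y)=y\log(1+1/y)-\log(1+y)
\]
vanishes at $0$ and $1$, and has second derivative $(y-1)/(y(1+y)^2)$. It is therefore nonnegative on $[0,1]$, so $g(y)^2/y$ is nondecreasing on $(0,1]$.

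Fix $i$ and put $s_S:=g^{-1}(G_S)$. By assumption $z_{[k]}\ge1/2$, so Lemma \ref{lem:profile} and \eqref{smono} give $s_S\le s_{[k]}\le1$. If $s_{[k]}>0$, then \eqref{single1} yields
\[
\sum_S\lambda_SG_S^2\le\sum_S\lambda_S\frac{s_S}{s_{[k]}}\,G_{[k]}^2\le G_{[k]}^2.
\]
If $s_{[k]}=0$ then every $G_S$ vanishes, and the same conclusion holds. Multiplying by $z_{[k]}^2$ and using $z_j\ge x_j$, we get
\[
h_{[k],i}\ge\bigg(\sum_S\lambda_S\Big(\prod_{j\notin S}x_j\Big)^2h_{S,i}^2\bigg)^{1/2}.
\]
Sum over $i$, and apply Minkowski's inequality and \eqref{chain}.
\end{proof}

\section{Parity obstruction}\label{sec:parity}

One might hope to prove Conjecture \ref{conj} by sharpening \eqref{single2} to
\begin{equation}\label{false}
\frac{\HH(Z_{[k]}\mid W_{[k]})}{H(x^k)}\ge\frac{\HH(Z_{[r]}\mid W_{[r]})}{H(x^r)},\qquad x=z_1.
\end{equation}
This is already impossible at the exponent $3/2$.

\begin{lem}
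For every $0<x<1$, there are independent and identically distributed pairs $(W_j,Z_j)$ with $z_1=x$ for which \eqref{false} fails at $(k,r)=(3,2)$.
\end{lem}

\begin{proof}
Let $\Gamma=\{1,-1\}$ under multiplication, and let $\delta:=(1-x)/(1+x)$. Given $Z_j=0$ put $W_j=1$, and given $Z_j=1$ let $W_j$ have mean $-\delta$. Then $\E W_j=1-x-x\delta=\delta$. So $W_{[m]}$ has mean $\delta^m$, and its conditional mean given $Z_{[m]}=1$ is $(-\delta)^m$. It is therefore independent of $Z_{[m]}$ for $m=2$, but not for $m=3$. The right side of \eqref{false} equals $1$, and the left side is smaller.
\end{proof}

This example does not contradict Conjecture \ref{conj}, which concerns the sum over all coordinates, including those that make up the history. It shows that the remaining factor in Theorem \ref{main} cannot be removed entirely by an inequality for one coordinate over an arbitrary commutative monoid. We leave open the conjecture itself, as well as the question of whether the constant in Corollary \ref{mono}(a) can be raised to $1/2$.

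\end{document}
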